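# How Much Causal Strength Survives a Propositional Description of the Mechanism?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sprenger characterizes the difference measure of causal strength by means of an axiom on which strength multiplies along a chain of binary variables. I determine how far this axiom extends to propositions about mediators with more than two values. The setting is a finite-valued, unconfounded chain in which a binary cause raises the probability of a binary effect. An intervention on a proposition draws the mediator from its conditional distribution.

Fix the joint distribution of cause and effect, and choose the best proposition about each of $n$ mediators. In the worst case, the product of the link strengths is a fraction $e^{-(\sigma+o(1))\sqrt n}$ of the true strength. I compute $\sigma$ exactly. For equal base rates, it is the two-sided normal critical value whose level is the true strength. It vanishes just in case the cause is necessary or sufficient for the effect. I also give a bound for one mediator that is sharp for equal base rates, and I show that the number of categories per mediator needed to prevent the loss has order $\sqrt n$.

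## 1 Introduction

We explain an effect by telling a story about what lies between it and its cause. The patient took the drug, so its concentration in her blood was high, so her blood pressure was low, so she recovered. Each stage of the story is a proposition, but concentration and blood pressure have many values. How much of the strength of the cause can such a story account for?

The question matters for the foundations of causal strength. Sprenger (2016, Theorem 3; see also Sprenger, 2018) characterizes Eells' measure
$$\eta(C,E)=p(E\mid do(C))-p(E\mid do(\neg C))$$
up to ordinal equivalence. His central axiom is Multiplicativity: along a single path, overall strength is the product of the strengths of the links. His variables are binary, and he lists the extension to other variables as an open task. One might hope that little is at stake, because well-chosen propositions about the mediators would preserve Multiplicativity at least approximately. I construct chains where every choice of propositions fails badly, and I prove that the exponent of this failure is asymptotically the worst possible.

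Several neighboring questions have been studied. Cohen (1983) discusses the attenuation caused by dichotomizing a variable, and Ou and Nabi (2026) the bias that discretization introduces into causal functionals. Dawid et al. (2019) use chains of binary mediators to bound probabilities of causation. Eliaz et al. (2019) ask how much a misspecified recursive model can *overstate* a correlation. My question is how much the best propositional model must *understate* it.

The closest mathematical result is due to Peyre (2013), who sharpened earlier bounds (see Bradley et al., 1987). If all correlations between propositions about two variables are at most $\tau$, then the maximal correlation of the variables is at most $\tau(1+\log(1/\tau))$, and this is optimal. Drach et al. (2026) study maximal correlation for functions with a bounded number of values. Bounds for a pair of variables do not answer our question. Applied link by link, they supply two propositions about each mediator, one for the incoming arrow and one for the outgoing arrow. A causal story needs the same proposition in both roles. The scale $\sqrt n$ and the appearance of the normal distribution have a precedent in Mertens and Zamir's (1977) theorem on the maximal variation of a bounded martingale.

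Section 2 sets up the problem and treats one mediator. Section 3 states the results for long chains, and Section 4 discusses their scope. The proofs come last and use only textbook probability.

## 2 The Framework and the One-Mediator Result

A *chain* with $n$ mediators is a Markov chain
$$C\to X_1\to\dots\to X_n\to E,$$
read as a causal model without confounders. The variables $X_0=1_C$ and $X_{n+1}=1_E$ are binary and nonconstant. Each mediator has finitely many values, with no bound on their number. I assume throughout that $\eta(C,E)>0$.

A *proposition about $X_i$* is an event $\{X_i\in S\}$ with probability strictly between 0 and 1. It can usually be made true in several ways, so we have to say what it means to intervene on it.

**Representative Intervention.** If $A$ is a proposition about $X_i$, then $do(A)$ draws $X_i$ from its distribution conditional on $A$.

This is the only convention under which randomizing between $A$ and $\neg A$ at their natural rates leaves the distribution of $X_i$ unchanged. It gives $\eta(A,B)=p(B\mid A)-p(B\mid\neg A)$ whenever $B$ lies downstream of $A$.

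**Retention.** Put $A_0=C$ and $A_{n+1}=E$. The retention of a chain is
$$r=\max_{A_1,\dots,A_n}\ \frac{\prod_{i=0}^n\eta(A_i,A_{i+1})}{\eta(C,E)},$$
where $A_i$ ranges over all propositions about $X_i$. For a fixed joint distribution of $C$ and $E$, let $r_n$ be the infimum of $r$ over all chains with $n$ mediators and that distribution.

For binary mediators, Multiplicativity says that $r=1$. In general, $r_n$ is the share of the true strength that a propositional story can be guaranteed to account for.

Write
$$v(u)=u(1-u),\qquad \theta(u)=\tfrac12\log\frac{u}{1-u},$$
and abbreviate $v(p(A))$ and $\theta(p(A))$ by $v(A)$ and $\theta(A)$. Identifying propositions with their indicators, we have
$$\eta(A,B)=\frac{\operatorname{Cov}(A,B)}{v(A)}=\operatorname{corr}(A,B)\sqrt{\frac{v(B)}{v(A)}}. \tag{1}$$
The bound $p(A\wedge B)\le\min\{p(A),p(B)\}$ can be rewritten as
$$\operatorname{corr}(A,B)\le e^{-|\theta(A)-\theta(B)|}. \tag{2}$$
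Equality holds exactly when $A$ and $B$ are *nested*, that is, when one implies the other almost surely.

Two parameters of the joint distribution of cause and effect will matter:
$$\rho=\operatorname{corr}(C,E),\qquad d=\theta(E)-\theta(C).$$
They satisfy $0<\rho\le e^{-|d|}$. If $p(C)=p(E)$, then $d=0$ and $\rho=\eta(C,E)$.

**Theorem 1.** *Every chain with one mediator has $r>0$ and*
$$r\left(1+\tfrac12\log\frac1{r\rho}\right)\ge1 .$$
*If $p(C)=p(E)$, the bound is best possible: $r_1$ is the unique number in $(0,1]$ for which equality holds.*

So even for a single mediator, there is no universal constant factor within which Multiplicativity can be preserved. The loss grows only logarithmically as the cause becomes weaker, however.

## 3 The Square-Root Theorems

If each mediator cost a fixed factor, retention would decay exponentially in $n$. The next theorem rules this out.

**Theorem 2.** *Every chain with $n$ mediators satisfies*
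$$r\ge\rho^2\exp\left(-2\sqrt{n\log(1/\rho)}\right).$$

The main result shows that $\sqrt n$ is the right order and identifies the constant.

**Theorem 3.** *Fix a joint distribution of $C$ and $E$ with $\rho>0$.*

*(a) If $p(E\mid\neg C)=0$ or $p(E\mid C)=1$, then every chain has $r=1$.*

*(b) Otherwise, as $n\to\infty$,*
$$r_n=\exp\left(-(\sigma+o(1))\sqrt n\right),$$
*where $\sigma>0$ is the unique solution of*
$$\rho=\sqrt{\frac2\pi}\int_\sigma^\infty\exp\left(-\frac{z^2}2-\frac{d^2}{2z^2}\right)dz. \tag{3}$$
*In particular, if $p(C)=p(E)$, then $\eta(C,E)=\Pr(|Z|>\sigma)$ for a standard normal variable $Z$.*

| $\eta(C,E)$ | 0.9 | 0.5 | 0.1 | 0.05 |
|---|---|---|---|---|
| $r_1$ | 0.91 | 0.64 | 0.38 | 0.33 |
| $\sigma$ | 0.13 | 0.67 | 1.64 | 1.96 |

*Table 1: Worst-case retention for one mediator, and the exponent for long chains, at equal base rates.*

The extremal chains are simple. Each mediator records a position on a scale, and the next mediator moves it one small step up or down. The divisions of the scale are equally spaced in log-odds. A small step hardly affects the prospects of $E$, but wherever one draws a boundary, the process crosses it often. Each crossing counts as a failure of transmission in the propositional story, even when the next step undoes it.

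Part (a) picks out the causes that are immune to this problem. They are the necessary causes, which figure in Sprenger's condition of Inference to the Only Explanation, and the sufficient causes.

Would a few more categories help? A *$k$-valued description* replaces each $X_i$ by a function $Y_i$ of it with at most $k$ values. It determines a Markov chain $C\to Y_1\to\dots\to Y_n\to E$ in which each pair of neighbors has its true joint distribution. Define $r_n^{(k)}$ like $r_n$, with the strength of $C$ for $E$ in this model as the numerator. By Multiplicativity, $r_n^{(2)}=r_n$.

**Theorem 4.** *In case (b) of Theorem 3, for all $k\ge2$,*
$$1-\frac{n}{4k^2\operatorname{Cov}(C,E)}\ \le\ r_n^{(k)}\ \le\ \frac1\rho\exp\left(-(\sigma+o(1))\frac{\sqrt n}{2k}\right),$$
*where $o(1)$ tends to zero as $n\to\infty$ and does not depend on $k$. Moreover, $r_n^{(k)}\to0$ if $k/\sqrt n\to0$, and $r_n^{(k)}\to1$ if $k/\sqrt n\to\infty$.*

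## 4 Discussion

These results leave Sprenger's representation theorem for binary variables untouched. They mark the limit of its central axiom. That axiom cannot be extended to propositions about arbitrary mediators, even if we may choose the propositions and tolerate a loss by any polynomial factor in $n$. No fixed number of categories repairs the failure. The rescaled measures $\operatorname{sgn}(\eta)|\eta|^a$ with $a>0$ do no better, since they merely replace $r$ by $r^a$. A tiny product of link strengths therefore does not show that a cause is weak, even when the model omits no path and no mediator.

Three restrictions should be kept in mind. First, the results concern worst cases, and a particular mechanism may lose nothing. Second, they concern understatement, and some descriptions overstate causal strength. Third, they depend on Representative Intervention. An experimenter who realizes a proposition by its most extreme value measures a different quantity.

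I have not determined $r_1$ for unequal base rates, the size of the error term in Theorem 3, or the exact rate of decay in Theorem 4 for $2<k\ll\sqrt n$.

## Proofs of the Theorems

Let $e_A=(1_A-p(A))/\sqrt{v(A)}$, so that $\operatorname{corr}(A,B)=\mathbb E[e_Ae_B]$. By (1),
$$m:=r\rho=\max_{A_1,\dots,A_n}\prod_{i=0}^n\operatorname{corr}(A_i,A_{i+1}).$$
I work with $m$ throughout. Note that $\sqrt{v(u)}\,e^{\theta(u)}=u$ and $\sqrt{v(u)}\,e^{-\theta(u)}=1-u$. Values of probability zero are discarded.

### Proof of Theorem 1 (One Mediator)

Let $f=\mathbb E[e_C\mid X_1]$ and $g=\mathbb E[e_E\mid X_1]$. By the Markov property, $\rho=\mathbb E[fg]$.

If $f$ and $g$ order two values of $X_1$ in strictly opposite ways, merge those values into one cell and replace $f$ and $g$ by their averages on it. This increases $\mathbb E[fg]$, because the covariance within the cell was negative. After finitely many mergers, the cells can be listed so that both functions are nonincreasing.

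Let $B_j$ be the union of the first $j$ cells, and put
$$u_j=p(B_j),\qquad x_j=\mathbb E[e_C1_{B_j}],\qquad y_j=\mathbb E[e_E1_{B_j}].$$
The piecewise linear interpolations of $(u_j,x_j)$ and $(u_j,y_j)$ are concave and vanish at 0 and 1. They are therefore nonnegative, and their geometric mean is concave. Hence the piecewise linear interpolation $F$ of $(u_j,\sqrt{x_jy_j})$ is concave. The identity
$$(\sqrt{x'y'}-\sqrt{xy})^2-(x'-x)(y'-y)=(\sqrt{x'y}-\sqrt{xy'})^2$$
gives
$$\rho\le\sum_j\frac{(x_j-x_{j-1})(y_j-y_{j-1})}{u_j-u_{j-1}}\le\int_0^1F'(u)^2\,du. \tag{4}$$

For $0<u_j<1$ we have $x_jy_j=v(u_j)\operatorname{corr}(C,B_j)\operatorname{corr}(B_j,E)$. So (4) implies $m>0$. Put $\bar\theta=(\theta(C)+\theta(E))/2$. By (2) and the definition of $m$, we have $F(u_j)\le G(u_j)$, where
$$G(u)=\sqrt{v(u)}\,\min\{\sqrt m,\ e^{-|\theta(u)-\bar\theta|}\}=\min\{\sqrt{m\,v(u)},\ ue^{-\bar\theta},\ (1-u)e^{\bar\theta}\}.$$
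The function $G$ is concave and Lipschitz, and it vanishes at 0 and 1. Thus $F\le G$ everywhere, and integration by parts yields
$$\int_0^1(G'^2-F'^2)\,du=\int_0^1(G-F)\,d\bigl(-(G+F)'\bigr)\ge0 .$$

Write $G=\sqrt v\,z(\theta)$. Since $du=2v\,d\theta$ and $1-2u=-\tanh\theta$,
$$\int_0^1G'^2\,du=\frac12\int_{\mathbb R}(z'-z\tanh\theta)^2\,d\theta=\frac12\int_{\mathbb R}(z'^2+z^2)\,d\theta=m\left(1+\tfrac12\log\tfrac1m\right).$$
Call the last expression $\chi(m)$. We have shown $\rho\le\chi(m)$, which is the stated inequality. Note that $\chi$ increases strictly from 0 to 1 on $(0,1]$.

For sharpness, let $p(C)=p(E)=q$. If $\rho=1$, take $X_1=1_C$. Otherwise take any $\mu\in(0,1]$ with $\chi(\mu)>\rho$, and define $G$ with $\mu$ in place of $m$ and with $\bar\theta=\theta(q)$.

Let $U$ be uniform on $(0,1)$, and let $X_1$ be the cell containing $U$ in a finite partition into intervals. If the partition is fine enough, some $\kappa\in(0,1]$ makes $f=\kappa\,\mathbb E[G'(U)\mid X_1]$ satisfy $\mathbb E[f^2]=\rho$. Let $C$ and $E$ be independent given $X_1$, each with conditional probability $q+\sqrt{v(q)}\,f$. This lies in $[0,1]$ because $-e^{\bar\theta}\le G'\le e^{-\bar\theta}$. The base rates are $q$ and the correlation is $\rho$.

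Since $G'$ is nonincreasing, every proposition $A$ about $X_1$ satisfies
$$\mathbb E[f1_A]\le G(p(A))\le\sqrt{\mu\,v(A)}.$$
The same holds for $\neg A$. Hence $|\operatorname{corr}(C,A)|=|\operatorname{corr}(A,E)|\le\sqrt\mu$, and this chain has $m\le\mu$. Let $\mu$ decrease to $\chi^{-1}(\rho)$. □

### Proof of Theorem 2 (The Bound for All Chains)

The decomposition into level sets is that of the evolving set process (Morris and Peres, 2005).

Let $A$ be a proposition about $X_i$ with $i<n$. For $t\in(0,1)$, put $B_t=\{p(A\mid X_{i+1})>t\}$. Give each proposition $B$ that occurs among the $B_t$ the weight
$$\nu_A(B)=\operatorname{length}\{t:B_t=B\}\,\sqrt{v(B)/v(A)}.$$
Then $\mathbb E[e_A\mid X_{i+1}]=\sum_B\nu_A(B)e_B$. Iterating and using the Markov property gives
$$\rho=\sum_{A_1,\dots,A_n}\nu_{A_0}(A_1)\cdots\nu_{A_{n-1}}(A_n)\operatorname{corr}(A_n,E). \tag{5}$$
The $B_t$ are nested. So for each $B$ of positive weight,
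$$\operatorname{corr}(A,B)=\sum_{B'}\nu_A(B')e^{-|\theta(B)-\theta(B')|}>0. \tag{6}$$

I claim that for $0<s<1/3$,
$$\sum_B\nu_A(B)\operatorname{corr}(A,B)^{-s}\le\exp\frac{s^2}{1-3s}. \tag{7}$$
We may assume that the total weight is positive. Write it as $e^{-y}$. Since $\int_0^1p(B_t)\,dt=p(A)$, we have
$$\sum_B\nu_A(B)e^{\pm(\theta(B)-\theta(A))}\le1$$
for both signs. Draw $B$ and $B'$ independently from the distribution $e^y\nu_A$, and put $D=\theta(B)-\theta(B')$. Then $\mathbb E\cosh D=\mathbb Ee^D\le e^{2y}$, so $y\ge0$. As $e^{|D|}=\cosh D+\sqrt{\cosh^2D-1}$ is a concave increasing function of $\cosh D$,
$$\mathbb Ee^{|D|}\le e^{2y}\left(1+\sqrt{1-e^{-4y}}\right)\le e^{2y+2\sqrt y}.$$
By (6) and two applications of Jensen's inequality, the left side of (7) is at most
$$e^{-(1-s)y}\,\mathbb Ee^{s|D|}\le\exp\left(-(1-3s)y+2s\sqrt y\right).$$
Maximizing over $y$ proves (7).

Some term of (5) is positive, so $m>0$. In every positive term,
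$$\operatorname{corr}(A_n,E)\le\operatorname{corr}(A_n,E)^s\le m^s\prod_{i<n}\operatorname{corr}(A_i,A_{i+1})^{-s}.$$
Summing and applying (7) $n$ times gives $\rho\le m^s\exp(ns^2/(1-3s))$. With $L=\log(1/\rho)$ and $1/s=3+x$, this reads $\log(1/m)\le3L+xL+n/x$. The infimum over $x>0$ yields
$$\log(1/m)\le3L+2\sqrt{nL}, \tag{8}$$
which is the theorem. □

### Proof of Theorem 3 (The Exact Exponent)

In case (a), $C$ and $E$ are nested, so $\rho=e^{-|d|}$. Suppose $p(E\mid\neg C)=0$. The events $A_i=\{p(E\mid X_i)>0\}$ decrease almost surely from $A_0=C$ to $A_{n+1}=E$. By the equality case of (2), their correlations multiply to $e^{-|d|}$. If instead $p(E\mid C)=1$, apply this to $\neg C$ and $\neg E$ and take complements.

No choice does better. In a sequence with positive product, we can negate some of $A_1,\dots,A_n$ to make every factor positive without changing the product. Then (2) and the triangle inequality bound the product by $e^{-|d|}$.

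Now assume (b), so that $\rho<e^{-|d|}$. Steps 1 and 2 give the example. Steps 3 to 7 show that no chain is asymptotically worse.

**Step 1. The constant.** Let $\varphi_\tau$ be the centered normal density with variance $\tau$, and put
$$R(\tau,x)=e^{-\tau/2}\,\mathbb E\,e^{-|x+\sqrt\tau Z|}.$$
The second distributional derivative of $e^{-|x|}$ is $e^{-|x|}-2\delta_0$. Hence, for $\tau>0$,
$$\partial_\tau R=\tfrac12(\partial_x^2R-R)=-e^{-\tau/2}\varphi_\tau(x). \tag{9}$$
So $R(\tau,d)$ decreases strictly from $e^{-|d|}$ to 0. Integrating (9) over $\tau>\sigma^2$ shows that (3) is the equation $R(\sigma^2,d)=\rho$. It has a unique positive solution.

**Step 2. The example.** Fix $h>0$. For $|j|\le n$, define $q_j\in(0,1)$ by $\theta(q_j)=\theta(C)+jh$. Let $\mathcal P_i$ be the partition of $(0,1)$ into intervals whose cut points are the $q_j$ with $j\equiv i\pmod 2$.

Draw $U_0$ uniformly from $(0,1)$. For $i=1,\dots,n$, let $X_i$ be the cell of $\mathcal P_i$ that contains $U_{i-1}$, and draw $U_i$ afresh, uniformly from that cell. Let $C$ and $E$ be the events that $U_0$ and $U_n$, respectively, lie below the prescribed base rates. This is a chain, and each $U_i$ is uniform.

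Let $e_j$ be the standardized indicator of $(0,q_j]$. Suppose $|j|<n$ and $j\not\equiv i\pmod2$. The conditional expectation of $e_j$ given $\mathcal P_i$ is a linear combination of $e_{j-1}$ and $e_{j+1}$. Its inner product with each is $e^{-h}$, and theirs with each other is $e^{-2h}$. It therefore equals $(e_{j-1}+e_{j+1})/(2\cosh h)$. By iteration,
$$\operatorname{corr}(C,E)=(\cosh h)^{-n}\,\mathbb E\,e^{-|d-hS_n|},$$
where $S_n$ is a sum of $n$ independent fair signs.

This expression is continuous in $h$. For $h=s/\sqrt n$, it tends to $R(s^2,d)$ by the central limit theorem. So for large $n$ we can choose $h=(\sigma+o(1))/\sqrt n$ that makes it exactly $\rho$. Then $C$ and $E$ have the prescribed joint distribution.

I claim that for $1\le i<n$ and all propositions $A$ about $X_i$ and $B$ about $X_{i+1}$,
$$|\operatorname{corr}(A,B)|\le e^{-h}. \tag{10}$$
Regard $A$ and $B$ as sets of values of $U_i$. Put $\alpha=p(A\wedge B)$, $\beta=p(\neg A\wedge\neg B)$ and $\kappa=1-\alpha-\beta$.

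Each $q_j$ is a cut point of only one of the two partitions, so at most one of the indicators $1_A$ and $1_B$ changes there. Hence, apart from endpoints, any point of $A\wedge B$ is separated from any point of $\neg A\wedge\neg B$ by an interval $(q_j,q_{j+1})$ on which $A$ and $B$ disagree. Such an interval separates two independent uniform points with probability
$$2q_j(1-q_{j+1})=\frac{2(q_{j+1}-q_j)}{e^{2h}-1}.$$
The union bound gives $2\alpha\beta\le2\kappa/(e^{2h}-1)$. Now $\operatorname{Cov}(A,B)\le\alpha\beta$, while
$$v(A)v(B)\ge\alpha(\alpha+\kappa)\,\beta(\beta+\kappa)=\alpha\beta(\alpha\beta+\kappa)\ge e^{2h}\alpha^2\beta^2 .$$
So $\operatorname{corr}(A,B)\le e^{-h}$, and replacing $B$ by $\neg B$ completes (10). It follows that
$$r_n\le\rho^{-1}e^{-(n-1)h}=e^{-(\sigma+o(1))\sqrt n}.$$

**Step 3. Level sets of a martingale.** Now take an arbitrary chain with the prescribed distribution of $C$ and $E$, and put $N=n+1$. The variables $M_i=p(E\mid X_i)$, for $0\le i\le N$, form a martingale in $[0,1]$. Their variances are nondecreasing and lie between
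$$v_0:=\operatorname{Var}M_0=\rho^2v(E)>0$$
and $1/4$. As in the proof of Cheeger's inequality, consider the level sets
$$A_i(t)=\{M_i>t\},\qquad u_i(t)=p(A_i(t)),\qquad c_i(t)=p(A_i(t)\triangle A_{i+1}(t)).$$

The *cost* of a sequence of propositions with positive consecutive correlations is minus the logarithm of their product. An *anchor* at time $i$ is a level set $A_i(t)$ of variance at least $v_0$. The only anchors at times 0 and $N$ are $C$ and $E$.

For $a\le b$,
$$\int_0^1\!\!\int_0^1\operatorname{Cov}(A_a(t),A_b(t'))\,dt\,dt'=\operatorname{Cov}(M_a,M_b)=\operatorname{Var}M_a\ge v_0 .$$
So some pair of level sets has covariance at least $v_0$. Both are anchors, because the covariance of two indicators is at most the variance of either. Their correlation is at least $v_0$. Applying (8) to the chain between them gives the following.

**Fact 1.** For $a<b$, *some* anchors at $a$ and $b$ can be joined at cost $O(\sqrt{b-a})$.

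Fix $\sigma'>\sigma$. Since $R(0,0)=1$, we can fix $\tau_0>0$ with
$$\rho R(\tau_0,0)>R(\sigma'^2,d). \tag{11}$$
Constants in $O(\cdot)$ depend only on $\tau_0$ and on the distribution of $C$ and $E$. Let $0<\varepsilon\le v_0/4$ be a parameter.

**Step 4. Crossing a quiet block.** Consider a block of times $[a,b]$ of length $\ell=b-a\ge2$. Put $\Delta=\operatorname{Var}M_b-\operatorname{Var}M_a$, and call the block *quiet* if $\Delta\le\varepsilon^6$. Assume that it is quiet, and put $c=\sum_{a\le i<b}c_i$. By Cauchy–Schwarz and the orthogonality of martingale increments,
$$\int c(t)\,dt=\sum_{a\le i<b}\mathbb E|M_{i+1}-M_i|\le\sqrt{\ell\Delta}. \tag{12}$$

Let $\pi(t)$ be the probability that the indicator of $A_i(t)$ is not constant on the block. Call $t\in[0,1]$ *admissible* if $v(u_a(t))\ge\varepsilon$ and $\pi(t)\le\varepsilon^2$. Doob's inequality gives
$$\int\pi(t)\,dt\le2\,\mathbb E\max_{a\le i\le b}|M_i-M_a|\le4\sqrt\Delta\le4\varepsilon^3 .$$
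So $\pi>\varepsilon^2$ on a set of length at most $4\varepsilon$. Since $v\le1/4$,
$$\int_{\text{inadmissible}}v(u_a(t))\,dt\le2\varepsilon. \tag{13}$$
If $M_a'$ is an independent copy of $M_a$, then
$$\int_0^1v(u_a(t))\,dt=\tfrac12\mathbb E|M_a-M_a'|\ge\operatorname{Var}M_a\ge v_0.$$
The integral over admissible $t$ is therefore at least $v_0/2$. Define
$$H=\min_{t\text{ admissible}}\frac{c(t)}{2v(u_a(t))},\qquad \omega=\frac{H^2}{\ell}.$$
The minimum exists because the ratio takes finitely many values. By (12), $Hv_0\le\sqrt{\ell\Delta}$, and so
$$\omega\le\Delta/v_0^2. \tag{14}$$

**Fact 2.** *Any* two anchors at the ends of a quiet block can be joined at cost at most $(1-\varepsilon)^{-2}\sqrt{\ell\omega}+4\log(1/\varepsilon)$.

To prove this, take a minimizing $t$ and use $A_i(t)$ at all interior times. Put $V=v(u_a(t))\ge\varepsilon$. Throughout the block, $v(u_i(t))\ge V-\varepsilon^2\ge(1-\varepsilon)V$. For any two propositions,
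$$2\operatorname{Cov}(A,B)\ge2\sqrt{v(A)v(B)}-p(A\triangle B).$$
So the interior link from $i$ to $i+1$ has correlation at least $1-x_i$, where
$$x_i=\frac{c_i(t)}{2(1-\varepsilon)V}\le\varepsilon.$$
These links together cost at most $\sum_i x_i/(1-\varepsilon)\le(1-\varepsilon)^{-2}H$.

Nested propositions $A,B$ satisfy $\operatorname{Cov}(A,B)\ge v(A)v(B)$. Each of the two anchors is nested with the level set of height $t$ at its own time, so their covariance is at least $v_0(1-\varepsilon)\varepsilon\ge2\varepsilon^2$. Moving that level set one time step into the block changes the covariance by at most $\varepsilon^2$. Both end links thus have correlation at least $\varepsilon^2$. This proves Fact 2.

It remains to bound the sum of the $\omega$ over disjoint quiet blocks. I use a potential built from concave functions of $u_i(t)$, in the spirit of Lovász and Simonovits (1993).

**Step 5. The potential.** For $\tau\in J:=[\tau_0,\tau_0+v_0^{-2}]$, put
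$$g_\tau(u)=\sqrt{v(u)}\,R(\tau,\theta(u)-\theta(C)),\qquad g_\tau(0)=g_\tau(1)=0 .$$
Using $\theta'=1/(2v)$ and $(\sqrt v)''=-1/(4v^{3/2})$, we get $g_\tau''=(\partial_x^2R-R)/(4v^{3/2})$. By (9),
$$w_\tau(u):=-g_\tau''(u)=\frac{e^{-\tau/2}\varphi_\tau(\theta(u)-\theta(C))}{2v(u)^{3/2}}\ge0,\qquad \partial_\tau g_\tau=-2v^2w_\tau. \tag{15}$$
Since $v^{-1/2}=2\cosh\theta$, the Gaussian factor dominates every power of $1/v$. Hence $w$ extends to a bounded Lipschitz function on $J\times[0,1]$, and $g_\tau'$ is uniformly bounded.

For smoothing, let $\Lambda(x)=(1+e^{-x/\varepsilon})^{-1}$ and $\lambda=\Lambda'$. Then $\lambda$ is an even probability density with
$$\lambda\le1/\varepsilon,\qquad |\lambda'|\le\lambda/\varepsilon,\qquad \int|x|\lambda(x)\,dx\le2\varepsilon.$$
Define
$$\bar u_i(t)=\mathbb E\,\Lambda(M_i-t)=(\lambda*u_i)(t),\qquad \Psi_\tau(i)=\int_{\mathbb R}g_\tau(\bar u_i(t))\,dt .$$
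Convolution with $\lambda$ moves a function of total variation at most 1 by at most $2\varepsilon$ in $L^1$. In particular,
$$\|\bar u_i-u_i\|_1\le2\varepsilon,\qquad\|\lambda*v(u_i)-v(u_i)\|_1\le2\varepsilon. \tag{16}$$

Call an increment *small* if $|M_{i+1}-M_i|\le\varepsilon^2$, and put
$$s_i(t)=\mathbb E\bigl[\,|\Lambda(M_{i+1}-t)-\Lambda(M_i-t)|\ ;\ \text{small}\,\bigr].$$
I claim that
$$\Psi_\tau(i+1)-\Psi_\tau(i)\ge\tfrac12e^{-3\varepsilon}\int w_\tau(\bar u_{i+1})\,s_i^2\,dt\ \ge0. \tag{17}$$

Let $Q$ be an antiderivative of $\Lambda$. Taylor's formula and the martingale property give
$$D(t):=\mathbb E[Q(M_{i+1}-t)-Q(M_i-t)]=\mathbb E\int_{M_i}^{M_{i+1}}(M_{i+1}-x)\lambda(x-t)\,dx .$$
The inner integral is nonnegative for either sign of the increment. Also $D(\pm\infty)=0$ and $D'=\bar u_i-\bar u_{i+1}$. Put $f(t)=-\bar u_{i+1}'(t)=\mathbb E\,\lambda(M_{i+1}-t)$. Concavity of $g_\tau$ and integration by parts yield
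$$\Psi_\tau(i+1)-\Psi_\tau(i)\ge\int g_\tau'(\bar u_{i+1})(\bar u_{i+1}-\bar u_i)\,dt=\int w_\tau(\bar u_{i+1})\,fD\,dt .$$
Along a small increment, $\lambda(x-t)$ is within a factor $e^{\varepsilon}$ of $\lambda(M_{i+1}-t)$. So Cauchy–Schwarz gives
$$s_i(t)^2\le e^{2\varepsilon}f(t)\,\mathbb E\bigl[\lambda(M_{i+1}-t)(M_{i+1}-M_i)^2;\ \text{small}\bigr]\le2e^{3\varepsilon}f(t)D(t).$$
This proves (17).

**Step 6. The potential across a quiet block.**

**Fact 3.** If $[a,b]$ is quiet and $\tau,\tau+\omega\in J$, then $\Psi_{\tau+\omega}(b)\ge\Psi_\tau(a)-O(\varepsilon\Delta)$.

Put
$$h=H/\ell,\qquad \bar v=v(\bar u_a),\qquad \bar w=w_\tau(\bar u_a),\qquad I=\int\bar w\bar v^2\,dt.$$
By (16), $\int\bar v\,dt$ and $I$ are $O(1)$. By (12) and (14),
$$\ell h^2=hH=\omega=O(\Delta),\qquad h\int c\,dt=O(\Delta),\qquad h=O(\varepsilon^3). \tag{18}$$
Without the restriction to small increments, $\sum_i s_i$ would equal $\lambda*c$. The omitted part is nonnegative, and its integral is
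$$\sum_{a\le i<b}\mathbb E\bigl[|M_{i+1}-M_i|;\ \text{not small}\bigr]\le\Delta/\varepsilon^2. \tag{19}$$

Insert the inequality $s_i^2/2\ge2h\bar vs_i-2h^2\bar v^2$ into (17) and sum over the block. Pointwise, $|\bar u_{i+1}-\bar u_a|\le\sqrt\Delta/\varepsilon\le\varepsilon$. So replacing each $w_\tau(\bar u_{i+1})$ by $\bar w$ changes the sum by
$$O(\varepsilon)\left(h\int c\,dt+\ell h^2\right)=O(\varepsilon\Delta).$$
By (18) and (19), replacing $\sum_i s_i$ by $\lambda*c$ then changes it by $O(h\Delta/\varepsilon^2)=O(\varepsilon\Delta)$. Thus
$$e^{3\varepsilon}\bigl(\Psi_\tau(b)-\Psi_\tau(a)\bigr)\ge2h\int\bar w\bar v\,(\lambda*c)\,dt-2\omega I-O(\varepsilon\Delta).$$

By the definition of $H$, we have $c\ge2H\,v(u_a)1_{\text{admissible}}$. By (13) and (16), the function $\lambda*(v(u_a)1_{\text{admissible}})$ is within $6\varepsilon$ of $\bar v$ in $L^1$. The first term on the right is therefore at least $4\omega I-O(\varepsilon\omega)$, and
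$$\Psi_\tau(b)-\Psi_\tau(a)\ge2\omega I-O(\varepsilon\Delta). \tag{20}$$

On the other hand, (15) and the Lipschitz property of $w$ give
$$\Psi_\tau(b)-\Psi_{\tau+\omega}(b)=2\int_\tau^{\tau+\omega}\!\!\int w_{\tau'}(\bar u_b)\,v(\bar u_b)^2\,dt\,d\tau'=2\omega I+O\bigl(\omega(\omega+\|\bar u_b-\bar u_a\|_1)\bigr).$$
Since $\|\bar u_b-\bar u_a\|_1\le\mathbb E|M_b-M_a|\le\varepsilon^3$, the error is $O(\varepsilon\Delta)$. Subtracting this from (20) proves Fact 3.

**Step 7. Conclusion.** Divide $[0,N]$ into $K=\lceil\varepsilon^{-14}\rceil$ consecutive blocks whose lengths differ by at most one. For large $n$, each length lies between 2 and $2N/K$. The values of $\Delta$ sum to at most $1/4$, so at most $\varepsilon^{-6}$ blocks fail to be quiet. Let $\Omega$ be the sum of the $\omega$ over the quiet blocks. By (14), $\tau_0+\Omega\in J$.

Start with $\tau=\tau_0$. On each quiet block, advance $\tau$ by $\omega$ and apply Fact 3. On each other block, keep $\tau$ fixed and apply (17). This gives
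$$\Psi_{\tau_0+\Omega}(N)\ge\Psi_{\tau_0}(0)-O(\varepsilon).$$
By (16), we may replace $\bar u$ by $u$ on both sides, at a further error of $O(\varepsilon)$.

The function $u_N$ equals $p(E)$ on an interval of length 1. The function $u_0$ equals $p(C)$ on an interval of length $\eta(C,E)=\rho\sqrt{v(E)/v(C)}$. Elsewhere both are 0 or 1. After division by $\sqrt{v(E)}$, we obtain
$$R(\tau_0+\Omega,d)\ge\rho R(\tau_0,0)-O(\varepsilon).$$
By (11) and the monotonicity of $R$, it follows that $\Omega<\sigma'^2$ for all sufficiently small $\varepsilon$.

For each maximal run of blocks that are not quiet, choose its two anchors and join them by Fact 1. Distinct runs share no endpoint. Their total cost is
$$O\left(\varepsilon^{-6}\sqrt{2N/K}\right)=O(\varepsilon\sqrt N).$$
At every remaining block boundary choose any anchor, and cross the quiet blocks by Fact 2. By Cauchy–Schwarz, $\sum\sqrt{\ell\omega}\le\sqrt{N\Omega}\le\sigma'\sqrt N$. The resulting sequence leads from $C$ to $E$, so
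$$\log(1/m)\le\left(\frac{\sigma'}{(1-\varepsilon)^2}+O(\varepsilon)\right)\sqrt N+4K\log(1/\varepsilon).$$
This bound is uniform over chains. Let $n\to\infty$, then $\varepsilon\to0$, and then $\sigma'\downarrow\sigma$. We get $r_n\ge e^{-(\sigma+o(1))\sqrt n}$, which matches Step 2. □

### Proof of Theorem 4 (Descriptions with $k$ Values)

For the lower bound, replace the mediators one at a time. In the current chain, put $f=p(C\mid X_i)$ and $g=p(E\mid X_i)$. The covariance of $C$ and $E$ is $\operatorname{Cov}(f,g)$.

Replacing $X_i$ by $Y_i$ preserves the distributions of the two half-chains that end and begin at $Y_i$, and makes them independent given $Y_i$. The new covariance is therefore
$$\operatorname{Cov}(\mathbb E[f\mid Y_i],\mathbb E[g\mid Y_i])=\operatorname{Cov}(f,g)-\mathbb E\operatorname{Cov}(f,g\mid Y_i).$$

First merge values as in the proof of Theorem 1. This does not decrease the covariance, and afterwards $f$ and $g$ are similarly ordered. Next, group the cells according to which of $k$ equal subintervals of $[0,2]$ contains $f+g$. Within a group, the ranges of $f$ and $g$ have lengths that sum to at most $2/k$. Their covariance in the group is at most a quarter of the product of these lengths, and so at most $1/(4k^2)$.

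The $n$ replacements thus reduce the covariance by at most $n/(4k^2)$. They leave the base rates unchanged, so the lower bound follows from (1).

For the upper bound, use the chain from Step 2 above. The argument adapts an observation of Kwok et al. (2013) on step functions. Let $1\le i<n$, and let $F$ and $G$ be functions of $X_i$ and $X_{i+1}$, each with mean 0, variance 1 and at most $k$ values. List all their values as $z_1<\dots<z_l$, where $l\le2k$. Put
$$\delta_j=z_{j+1}-z_j,\qquad A_j=\{F>z_j\},\qquad B_j=\{G>z_j\}.$$
Then $|F-G|=\sum_j\delta_j1_{A_j\triangle B_j}$. By (10),
$$p(A_j\triangle B_j)\ge v(A_j)+v(B_j)-2e^{-h}\sqrt{v(A_j)v(B_j)}\ge\frac{1-e^{-h}}2\left(\sqrt{v(A_j)}+\sqrt{v(B_j)}\right)^2 .$$
This also holds when one of the events is trivial. The triangle inequality for standard deviations gives $\sum_j\delta_j\sqrt{v(A_j)}\ge1$, and likewise for the $B_j$. By Cauchy–Schwarz,
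$$2-2\operatorname{corr}(F,G)=\mathbb E(F-G)^2\ge\sum_j\delta_j^2\,p(A_j\triangle B_j)\ge\frac{1-e^{-h}}{k}.$$

So in any $k$-valued description, conditional expectation across each of the $n-1$ interior links has norm at most $1-(1-e^{-h})/(2k)$ on the mean-zero functions in $L^2$. The correlation of $C$ and $E$ in the described model is therefore at most
$$\exp\left(-\frac{(n-1)(1-e^{-h})}{2k}\right).$$
Since $h=(\sigma+o(1))/\sqrt n$, this is the upper bound.

Finally, the chain in which every mediator copies $C$ shows that $r_n^{(k)}\le1$. The two limits follow. □

## References

Bradley, R. C., Bryc, W., and Janson, S. (1987). On dominations between measures of dependence. *Journal of Multivariate Analysis*, 23.

Cohen, J. (1983). The cost of dichotomization. *Applied Psychological Measurement*, 7:249–253.

Dawid, P., Humphreys, M., and Musio, M. (2019). Bounding causes of effects with mediators. arXiv:1907.00399.

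Drach, D., Berg, T., Ordentlich, O., and Shayevitz, O. (2026). Maximal correlation under cardinality constraints. arXiv:2608.16397.

Eliaz, K., Spiegler, R., and Weiss, Y. (2019). Cheating with (recursive) models. arXiv:1911.01251.

Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S., and Trevisan, L. (2013). Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap. arXiv:1301.5584.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms*, 4:359–412.

Mertens, J.-F. and Zamir, S. (1977). The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 27:252–276.

Morris, B. and Peres, Y. (2005). Evolving sets, mixing and heat kernel bounds. *Probability Theory and Related Fields*, 133:245–266.

Ou, X. and Nabi, R. (2026). Coarsening bias from variable discretization in causal functionals. arXiv:2602.22083.

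Peyre, R. (2013). Sharp equivalence between ρ- and τ-mixing coefficients. *Studia Mathematica*, 216:245–270.

Sprenger, J. (2016). Foundations for a probabilistic theory of causal strength. Draft of February 3, PhilSci-Archive.

Sprenger, J. (2018). Foundations of a probabilistic theory of causal strength. *Philosophical Review*, 127:371–398.
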